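# How Much Can Self-Training Make the Gibbs Algorithm Overfit? Sharp Rates for Posterior-Predictive Pseudo-Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case expected generalization error (gen-error) of the semi-supervised Gibbs algorithm when its pseudo-labels are sampled from the predictive distribution of the previous Gibbs posterior. There are $n$ labeled and $m$ unlabeled samples, all weighted equally, and every round uses the same inverse temperature $\alpha\le n$. We consider losses in $[0,1]$ with a fixed number of classes, and the zero–one loss with any number of classes. The supervised gen-error is $O(\alpha/n)$. For $m\ge n$, $\alpha\ge n^{1/4}$ and any fixed number $T$ of self-training rounds, we prove that the worst-case gen-error is of order
$$(\alpha/n)^{\frac{T+1}{2T+1}}.$$
Thus successive rounds lower the exponent from $1$ to $2/3,\ 3/5,\ 4/7,\dots$. We also find the order for all other $m$ and $\alpha\le n$. The upper bound follows from an information inequality that holds for an arbitrary initial teacher. The lower bound is attained by an explicit binary classification problem. In that problem, choosing the pseudo-labels that share less information with the labeled data can increase the gen-error by a factor of order $\sqrt{n/\alpha}$.

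## 1 Introduction

Semi-supervised learning (SSL) is used when features are cheap and labels are expensive. In pseudo-labeling, a teacher is fitted to the labeled data and annotates the unlabeled data. A student is then fitted to both datasets, and it may serve as the teacher of a further round. The labeled data therefore reach the student twice, once directly and once through the teacher.

He et al. (2023) studied this dependence for the Gibbs algorithm. Let $S_{\rm l}$ be the labeled dataset, $\hat S_{\rm u}$ the pseudo-labeled dataset and $W$ the student. They characterized the gen-error exactly. For losses in $[0,1]$ and equally weighted samples, their Proposition 2 gives the upper bound
$$\frac{\alpha}{2(1-\gamma)}\Big(\sqrt{\frac{\gamma}{n}}+\frac1{n+m}\Big),\qquad \gamma=\frac{I(\hat S_{\rm u};S_{\rm l})}{I(W,\hat S_{\rm u};S_{\rm l})}.\tag{1}$$
This recovers the supervised rate when $\gamma=0$. It is at least of order $\alpha/\sqrt n$ when $\gamma$ is bounded away from zero.

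The bound (1) covers every pseudo-labeling method, including methods designed to leak the labeled data. One may hope for much more when the teacher is itself a Gibbs posterior, which is known to generalize well. In the model of He et al., the pseudo-labeled samples are conditionally i.i.d. given $S_{\rm l}$. A randomized teacher then enters through its averaged predictions, as in their Section 5.1. For a Gibbs teacher, this average is the *posterior predictive distribution*. We ask how far (1) can be improved for this method, and what happens when the method is repeated.

We obtain the following results for losses in $[0,1]$ and equally weighted samples. The number of classes is fixed, unless the loss is the zero–one loss.

- For each fixed number of rounds, we give matching upper and lower bounds on the worst-case gen-error for all $n$, $m$ and $\alpha\le n$ (Theorem 1). For one round with $m\ge n$ and $\alpha\ge n^{1/4}$, the rate is $(\alpha/n)^{2/3}$.
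- For any initial teacher, we bound the information in the final student using the information in a *single draw* from the teacher (Theorem 2). This bound does not involve $I(\hat S_{\rm u};S_{\rm l})$.
- For $m\ge n$ and $\max\{512,n^{1/3}\}\le\alpha\le n$, we quantify the effect of sharpening the predictions. In this range, about $\log(n/\alpha)$ unsharpened rounds already reach $\sqrt{\alpha/n}$, the largest order that any pseudo-labels can produce (Corollary 1).
- We give two natural pseudo-labeling methods for which $I(\hat S_{\rm u};S_{\rm l})$ and the gen-error are ordered oppositely, once $n/\alpha$ and $m$ are large enough (Proposition 2).

## 2 Related Works

**Generalization of the Gibbs algorithm:** Xu and Raginsky (2017), building on Russo and Zou (2016), bounded the gen-error by the mutual information between the data and the output. Aminian et al. (2021) expressed the supervised Gibbs gen-error as a symmetrized KL information. The closest work to ours is its extension to pseudo-labeling by He et al. (2023).

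Two standard arguments also apply to one round of our procedure. The mutual information bound gives $O(\sqrt{\alpha/n})$. Replace-one stability (Bousquet and Elisseeff, 2002) gives $O(\alpha^2/n)$ for $\alpha\ge1$. At $\alpha=\sqrt n$ and $m\ge n$, these are $O(n^{-1/4})$ and $O(1)$, whereas the true worst case is of order $n^{-1/3}$.

**Self-training and distillation:** He, Yan and Tan (2022) gave information-theoretic results for iterative SSL and evaluated them on Gaussian mixtures. Repeated retraining has been analyzed in regression models by Mobahi et al. (2020) and Wu et al. (2026). Distillation from a posterior predictive distribution appears in Korattikara et al. (2015). Generalization bounds involving distillation have been obtained from stability (Foster et al., 2019), compression (Hsu et al., 2021) and information measures (Li and He, 2026). To our knowledge, the exponents proved here are new, already for one round.

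**Proof techniques:** We approximate an averaged predictor by finitely many draws. This is Maurey's method (Pisier, 1981), used for voting classifiers by Schapire et al. (1998). Revealing auxiliary samples and accounting for them by the chain rule is in the spirit of the pinning lemma (Montanari, 2008). Our example is related to attacks in adaptive data analysis that amplify weak chance correlations with the labels (Blum and Hardt, 2015). The new step in the upper bound combines a conditional form of the identity of Aminian et al. (2021) with a martingale cancellation among the draws of each round.

## 3 Self-Training Via The Gibbs Algorithm

### 3.1 Problem Formulation

The labeled dataset $S_{\rm l}=(Z_i)_{i=1}^n$ consists of i.i.d. pairs $Z_i=(X_i,Y_i)\in\mathcal X\times[K]$ with law $P_Z$. The unlabeled dataset $S_{\rm u}=(X'_j)_{j=1}^m$ is an independent i.i.d. sample from $P_X$. All spaces are standard Borel, and logarithms are natural.

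Let $\pi$ be a prior probability measure on $\mathcal W$, and let $l(w,x,y)\in[0,1]$ be a loss. The empirical and population risks are
$$L_{\rm E}(w,S_{\rm l})=\frac1n\sum_{i=1}^n l(w,Z_i),\qquad L_{\rm P}(w)=\mathbb E\,l(w,Z).$$
Each hypothesis predicts a probability vector $h_w(x)$ on $[K]$. For a deterministic classifier, this vector is a point mass.

Throughout, $n,m,T\ge1$ and $0<\alpha\le n$. We write $\lambda=m/n$ and
$$\varepsilon=\frac\alpha n,\qquad a=\frac{\alpha}{n+m},\qquad \theta=\frac{\lambda}{1+\lambda},\qquad \kappa=am=\theta\alpha .$$
Thus $a$ is the student's weight on one sample, and $\kappa$ is its total weight on the pseudo-labeled samples.

The initial teacher is the supervised Gibbs posterior
$$\rho_0(\mathrm dw)\propto e^{-\alpha L_{\rm E}(w,S_{\rm l})}\pi(\mathrm dw).$$
Round $t=1,\dots,T$ has two steps.

1. Given the past, draw independent pseudo-labels $\hat Y_{t,j}\sim q_{t-1}(X'_j)$ for $j\in[m]$, where
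$$q_{t-1}(x)=\phi\Big(\int h_w(x)\,\rho_{t-1}(\mathrm dw)\Big).$$
2. Form the posterior $\rho_t(\mathrm dw)\propto e^{-H_t(w)}\pi(\mathrm dw)$, where
$$H_t(w)=a\sum_{i=1}^n l(w,Z_i)+a\sum_{j=1}^m l(w,X'_j,\hat Y_{t,j}).$$

Here $\phi$ is a fixed map of the probability simplex to itself that is $\tau$-Lipschitz in the Euclidean norm, with $\tau\ge1$. Our main case is $\phi=\mathrm{id}$ and $\tau=1$, which we call *predictive pseudo-labeling*. For $T=1$, the procedure is the algorithm of He et al. (2023) with mixing weight $\eta=\lambda$, the choice made in (1).

For $W_t\sim\rho_t$, the expected gen-error is
$$\overline{\rm gen}_t=\mathbb E\big[L_{\rm P}(W_t)-L_{\rm E}(W_t,S_{\rm l})\big].$$

The number of classes enters only through a constant $R\ge1$ such that
$$\sum_{y=1}^K\operatorname{Var}_{W\sim\mu}\big[l(W,x,y)\big]\le R^2\quad\text{for all }x\text{ and all laws }\mu\text{ on }\mathcal W.\tag{2}$$
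One can always take $R^2=\max\{1,K/4\}$. For the zero–one loss $l(w,x,y)=1-h_w(x)_y$, the sum is at most $\mathbb E\|h_W(x)\|_2^2\le1$. Hence $R=1$ for this loss, whatever the value of $K$.

We use two published results. First, every algorithm with loss in $[0,1]$ satisfies
$$|\overline{\rm gen}|\le\sqrt{I(W;S_{\rm l})/(2n)}\tag{3}$$
(Xu and Raginsky, 2017, Theorem 1). Second, $\alpha\,\overline{\rm gen}_0$ equals the symmetrized KL information between $W_0$ and $S_{\rm l}$, and so is at least $I(W_0;S_{\rm l})$ (Aminian et al., 2021, Theorem 1). Together they give
$$I(W_0;S_{\rm l})\le\frac{\alpha^2}{2n},\qquad 0\le\overline{\rm gen}_0\le\frac\varepsilon2.\tag{4}$$
Since $0\le H_T\le\alpha$, we also have $I(W_T;S_{\rm l})\le\mathbb E D(\rho_T\|\pi)\le\alpha$. Therefore any pseudo-labels satisfy
$$|\overline{\rm gen}_T|\le\sqrt{\varepsilon/2}.\tag{5}$$

### 3.2 Main Results

Define
$$\Psi_T(\tau)=(\tau\theta)^{\frac{T}{2T+1}}\,\varepsilon^{\frac{T+1}{2T+1}},\qquad \Psi_T=\Psi_T(1).$$

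**Theorem 1.** *Consider predictive pseudo-labeling with $0<\alpha\le n$.*

*(i) Every problem with loss in $[0,1]$ that satisfies (2) has*
$$|\overline{\rm gen}_T|\le4R\sqrt T\,\Big(a+\min\{\kappa^T\varepsilon,\ \Psi_T\}\Big).$$

*(ii) For every $(\alpha,n,m,T)$, there is a binary classification problem with zero–one loss, finite $\mathcal W$ and uniform prior such that*
$$\overline{\rm gen}_T\ge c\,\Big(a+\min\{(\kappa/1024)^T\varepsilon,\ \Psi_T\}\Big).$$
*Here $c=2^{-17}$ if $T\le e^{1/a}$, and $c=2^{-17}/\log T$ otherwise.*

The proof is given in Appendix A. Let $G_T$ be the supremum of $|\overline{\rm gen}_T|$ over the problems in part (i). Up to factors that depend only on $T$ and $R$, the theorem says that
$$G_T\asymp\frac{\alpha}{n+m}+\min\bigg\{\Big(\frac{\lambda}{1+\lambda}\Big)^{T}\frac{\alpha^{T+1}}{n},\ \Big(\frac{\lambda}{1+\lambda}\Big)^{\frac T{2T+1}}\Big(\frac\alpha n\Big)^{\frac{T+1}{2T+1}}\bigg\}.\tag{6}$$

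#### 3.2.1 Special Cases of Theorem 1

Fix $T$ and $R$, and let $m\ge n$.

- **Case 1 ($1\le\alpha\le n^{1/(2T+2)}$):** Here $G_T\asymp\alpha^{T+1}/n$. Each round multiplies the worst-case gen-error by a factor of order $\alpha$.
- **Case 2 ($n^{1/(2T+2)}\le\alpha\le n$):** Here $G_T\asymp(\alpha/n)^{(T+1)/(2T+1)}$. This case includes $n^{1/4}\le\alpha\le n$ for every $T$.

In particular, (1) cannot be replaced by a distribution-free bound of order $\alpha/n$, even when the teacher is a Gibbs posterior with the student's own prior, loss and temperature.

#### 3.2.2 SSL vs. Supervised Learning

With $n+m$ true labels, the gen-error would be at most $a/2$. This has the order of the first term in (6). The second term is the price of pseudo-labeling.

Suppose that $\sqrt n\le\alpha\le n/2$. If $\theta\le\varepsilon$, then $\Psi_T\le\varepsilon\le2a$. If $\theta\ge\varepsilon$, then $\kappa\ge\theta/\varepsilon\ge1$, so $\kappa^T\varepsilon\ge\Psi_T\ge a$. Consequently,
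$$G_T\asymp\varepsilon\,\max\{1,\theta/\varepsilon\}^{\frac{T}{2T+1}}.$$
The worst case stays at the rate $\alpha/n$ while $m=O(\alpha)$. It then grows with $m$ and levels off at $m\asymp n$. Thus the decrease with $\lambda$ seen in the examples of He et al. (2023) does not extend to the worst case.

### 3.3 A Distribution-Free Bound for Arbitrary Teachers

The main part of the upper bound does not require a Gibbs teacher.

**Theorem 2.** *Let $\rho_0=P_{W_0|S_{\rm l}}$ be any learning algorithm with $I(W_0;S_{\rm l})<\infty$. Suppose that the loss lies in $[0,1]$ and satisfies (2), and that $\phi$ is $\tau$-Lipschitz. Put $J=I(W_0;S_{\rm l})+\alpha^2/(n+m)$. Then*
$$I(W_T;S_{\rm l})\le5R^2T\,\max\Big\{J,\ (\tau\kappa)^{\frac{2T}{2T+1}}J^{\frac1{2T+1}}\Big\}.$$

The proof is given in Appendix B. The pseudo-labels may reveal the teacher's whole predictive distribution, and hence far more information than one draw $W_0$ contains. Theorem 2 limits how much of this a Gibbs student can absorb.

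The idea is easiest to see for $T=\tau=1$. Revealing $k$ draws from the teacher costs at most $kI(W_0;S_{\rm l})$ nats and locates its predictive distribution to within $k^{-1/2}$. The remaining uncertainty in that distribution contributes only $O(\kappa/\sqrt k)$ nats to the student. Balancing the two costs gives $\kappa^{2/3}J^{1/3}$.

For several rounds, we reveal $k_t$ draws from each $\rho_t$. Charging them separately would cost $\kappa k_t/\sqrt{k_{t-1}}$. A martingale cancellation reduces this to $\kappa\sqrt{k_t/k_{t-1}}$, which yields the sharp exponent.

For the Gibbs teacher, (4) gives $J\le\frac32n\varepsilon^2$. Theorem 2 and (3) then give
$$|\overline{\rm gen}_T|\le2R\sqrt T\,\max\{\varepsilon,\Psi_T(\tau)\}.\tag{7}$$
Conversely, (3) and Theorem 1(ii) show that Theorem 2 is tight in Case 2, up to a factor depending on $T$ and $R$.

## 4 An Application to Classification with Random Labels

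### 4.1 Problem Setup

For an integer $B\ge1$, let $X$ be uniform on $[B]$ and let $Y$ be an independent uniform sign. Take $\mathcal W=\{-1,+1\}^B$ with the uniform prior. Hypothesis $w$ predicts $w_x$ and has loss $(1-w_xy)/2$. Every hypothesis has population risk $1/2$, so any reduction of the training error is overfitting.

We use the sharpening map $\phi(q)_y\propto q_y^\tau$ of Berthelot et al. (2019). It sends a sign distribution with mean $\tanh u$ to one with mean $\tanh(\tau u)$. As a function of the mean, it has derivative $\tau\cosh^2(u)/\cosh^2(\tau u)\le\tau$. It is therefore $\tau$-Lipschitz, and it is the identity for $\tau=1$.

**Proposition 1.** *In this problem, the following hold for all $\tau\ge1$ and $0<\alpha\le n$.*

*(a) If $B=n+m$, then $\overline{\rm gen}_T\ge a/22$.*

*(b) If $B=1$, $m\ge n$ and $\kappa\le256$, then $\overline{\rm gen}_T\ge2^{-11}(\kappa/1024)^T\varepsilon$.*

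*(c) If $B\le\kappa/256$ and $T\le e^{1/a}$, then*
$$\overline{\rm gen}_T\ge2^{-10}\min\Big\{\Big(\frac{\tau\kappa}{16B}\Big)^T\varepsilon,\ \sqrt{B/n}\Big\}.$$

*(d) If $\kappa\ge256$ and $T\le e^{1/a}$, then some $B$ gives*
$$\overline{\rm gen}_T\ge2^{-15}\min\big\{(\tau\kappa/16)^T\varepsilon,\ \Psi_T(\tau),\ \sqrt{\theta\varepsilon}\big\}.$$

The proof is given in Appendix C. Informally, the teacher leans toward the empirical majority label at each of the $B$ points by about $\alpha/\sqrt{nB}$. Each round multiplies this bias by about $\tau\kappa/B$. Once the bias is of constant order, the gen-error is of order $\sqrt{B/n}$. The rate $\Psi_T(\tau)$ comes from the largest $B$ for which this happens within $T$ rounds.

### 4.2 Effect of Sharpening and the Number of Rounds

**Corollary 1.** *Let $m\ge n$, $\max\{512,n^{1/3}\}\le\alpha\le n$, $T\le e^{1/a}$ and $\tau\ge1$. Put*
$$\Gamma=\min\Big\{\tau^{\frac T{2T+1}}\varepsilon^{\frac{T+1}{2T+1}},\ \sqrt\varepsilon\Big\}.$$
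*Every problem with loss in $[0,1]$ satisfying (2), with any $\tau$-Lipschitz $\phi$, has $|\overline{\rm gen}_T|\le2R\sqrt T\,\Gamma$. For some $B$, the problem of Section 4.1 has $\overline{\rm gen}_T\ge2^{-20}\Gamma$.*

The proof is given in Appendix D. In this range, the general bound (5) is attained up to an absolute constant in two ways. One is a single round with $\tau=\sqrt{n/\alpha}$. The other is $T=1+\lfloor\log(n/\alpha)\rfloor$ rounds with no sharpening.

### 4.3 Choosing a Pseudo-Labeling Method by Mutual Information

He et al. (2023, Section 4.3) suggest selecting, from a given family, the method with the smallest $I(\hat S_{\rm u};S_{\rm l})$. We compare predictive pseudo-labeling with *majority-vote* pseudo-labeling. The latter outputs the teacher's more probable label and breaks each tie with an independent fair coin. It is the limit $\tau\to\infty$.

**Proposition 2.** *In the problem of Section 4.1, let $T=1$, $512\le\alpha\le n$, $B=\lfloor\alpha/512\rfloor$ and $m\ge n$. Then*
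$$\overline{\rm gen}_1^{\rm\,pred}\le129\,\frac\alpha n,\qquad \overline{\rm gen}_1^{\rm\,maj}\ge2^{-15}\sqrt{\frac\alpha n}.$$
*Nevertheless, for fixed $n$ and $\alpha$ and all sufficiently large $m$,*
$$I(\hat S_{\rm u}^{\rm maj};S_{\rm l})<I(\hat S_{\rm u}^{\rm pred};S_{\rm l}).$$

The proof is given in Appendix E. Both methods have the same population risk. Majority voting discards information, but it passes on the remainder as a strong signal that the student readily fits.

## 5 Concluding Remarks

For bounded losses, equal sample weights, $\alpha\le n$ and fixed $T$ and $R$, formula (6) gives the worst-case gen-error of Gibbs self-training with predictive pseudo-labels. It is governed by the information in one teacher draw and the weight placed on the pseudo-labels.

We have not determined the optimal dependence of the constants on $T$ or $R$. Our results also concern the gen-error only. They do not rule out improvements in excess risk on favorable distributions.

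## Appendix A: Proof of Theorem 1

We use Theorem 2 and Proposition 1, which are proved independently in Appendices B and C.

### A.1 Upper Bound

If $m\le n$, then $\varepsilon\le2a$. If $m>n$, then $\Psi_T=\varepsilon(\theta/\varepsilon)^{T/(2T+1)}\ge\varepsilon/\sqrt2$. In both cases, (7) gives
$$|\overline{\rm gen}_T|\le4R\sqrt T\,(a+\Psi_T).$$
It remains to prove $|\overline{\rm gen}_T|\le a+\kappa^T\varepsilon$, which we do by stability.

For bounded $f$ and $g$, let $\nu_s\propto e^{-f-sg}\pi$. Every event $A$ satisfies
$$\Big|\frac{\mathrm d}{\mathrm ds}\nu_s(A)\Big|=|\operatorname{Cov}_{\nu_s}(\mathbf 1_A,g)|\le\tfrac12\|g\|_\infty .$$
Hence ${\rm TV}(\nu_0,\nu_1)\le\|g\|_\infty/2$.

Run the procedure on two labeled datasets that differ in one sample, using the same $S_{\rm u}$. Denote the posteriors by $\rho_t$ and $\rho_t'$. In each round, couple the two pseudo-labels at $X_j'$ maximally, independently over $j$. Since $\phi=\mathrm{id}$, they differ with conditional probability at most ${\rm TV}(\rho_{t-1},\rho'_{t-1})$.

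Each differing sample changes $H_t$ by at most $a$. Therefore $\delta_t=\mathbb E\,{\rm TV}(\rho_t,\rho'_t)$ satisfies $\delta_0\le\varepsilon/2$ and $\delta_t\le(a+\kappa\delta_{t-1})/2$. It follows that
$$\delta_T\le\frac a2\sum_{t<T}\Big(\frac\kappa2\Big)^t+\frac\varepsilon2\Big(\frac\kappa2\Big)^T.$$
For $\kappa\le1$, this is at most $a+\kappa^T\varepsilon$. For $\kappa>1$, it is at most $\kappa^T\varepsilon$, because $a\le\varepsilon$.

Let $W_T^{(i)}$ be the output when $Z_i$ is replaced by an independent copy. Then
$$\overline{\rm gen}_T=\frac1n\sum_{i=1}^n\mathbb E\big[l(W_T^{(i)},Z_i)-l(W_T,Z_i)\big].$$
By the bound on $\delta_T$, each summand has absolute value at most $a+\kappa^T\varepsilon$. This proves (i).

### A.2 Lower Bound

Take $\tau=1$ and put $Q=\min\{(\kappa/1024)^T\varepsilon,\Psi_T\}$. Proposition 1(a) always provides a problem with gen-error at least $a/22$.

Suppose first that $T\le e^{1/a}$. It suffices to show that either $Q\le2a$ or some $B$ gives gen-error at least $2^{-16}Q$. There are four cases.

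- If $\kappa<256$ and $m<n$, then $Q\le\varepsilon\le2a$.
- If $\kappa<256$ and $m\ge n$, apply Proposition 1(b).
- If $\kappa\ge256$ and $\theta<\varepsilon/2$, then $m<n$ and $Q\le\Psi_T\le\varepsilon\le2a$.
- If $\kappa\ge256$ and $\theta\ge\varepsilon/2$, then $\Psi_T=\sqrt{\theta\varepsilon}\,(\varepsilon/\theta)^{1/(4T+2)}\le2\sqrt{\theta\varepsilon}$. Apply Proposition 1(d).

Taking the best of these problems gives gen-error at least $2^{-17}(a+Q)$.

If $T>e^{1/a}$, then $\log T>1$ and $Q\le1<a\log T$. Thus $a/22\ge(a+Q)/(44\log T)$. This proves (ii). ∎

## Appendix B: Proof of Theorem 2

Since $S_{\rm u}$ is independent of $S_{\rm l}$, we have $I(W_T;S_{\rm l})\le I(W_T;S_{\rm l}\mid S_{\rm u})$. We may therefore fix $S_{\rm u}=(x_1,\dots,x_m)$ and prove the bound conditionally. This does not change $I_0:=I(W_0;S_{\rm l})$.

Let $\Theta$ consist of $S_{\rm l}$ and all the pseudo-labels. It determines every $\rho_t$. Fix an integer $k\ge1$, and put
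$$k_t=k^{T-t},\qquad k_+=\sum_{t=1}^Tk_t .$$
Given $\Theta$, draw independent hypotheses $W_{t,r}\sim\rho_t$ for $0\le t\le T$ and $1\le r\le k_t$. These draws are used only in the analysis.

Order the draws lexicographically. Let $V$ be the whole list, and let $V_{<t,r}$ be the part preceding $W_{t,r}$. Put $\mathcal I=I(\Theta;V)$. Since $(S_{\rm l},W_{T,1})$ has the law of $(S_{\rm l},W_T)$, it suffices to bound $\mathcal I$.

**Step 1: the cost of one draw.** For $t=0$,
$$I(\Theta;W_{0,r}\mid V_{<0,r})\le I(\Theta,V_{<0,r};W_{0,r})=I_0.$$

For $t\ge1$, let $\mu=\mu_{t,r}=\mathbb E[\rho_t\mid V_{<t,r}]$ be the conditional law of $W_{t,r}$ given the preceding draws. Both $\rho_t$ and $\mu$ have $\pi$-densities in $[e^{-\alpha},e^\alpha]$. We have
$$\begin{aligned}
I(\Theta;W_{t,r}\mid V_{<t,r})&=\mathbb E D(\rho_t\|\mu)\\
&\le\mathbb E\big[D(\rho_t\|\mu)+D(\mu\|\rho_t)\big]\\
&=\mathbb E\int\Big(\log\frac{\mathrm d\rho_t}{\mathrm d\pi}-\log\frac{\mathrm d\mu}{\mathrm d\pi}\Big)\,\mathrm d(\rho_t-\mu).
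\end{aligned}$$
The term with $\log(\mathrm d\mu/\mathrm d\pi)$ has zero conditional expectation given $V_{<t,r}$. The logarithm of the normalizing constant of $\rho_t$ integrates to zero against $\rho_t-\mu$. Hence
$$I(\Theta;W_{t,r}\mid V_{<t,r})\le\mathbb E\Big[\int H_t\,\mathrm d\mu_{t,r}-H_t(W_{t,r})\Big].\tag{8}$$
The right side is at most $\alpha$. By the chain rule, $\mathcal I<\infty$.

**Step 2: summing the costs.** For $t\ge1$ and $z\in\mathcal X\times[K]$, define
$$M_t(z)=\sum_{r=1}^{k_t}\Big(\int l(w,z)\,\mu_{t,r}(\mathrm dw)-l(W_{t,r},z)\Big).$$
Also put
$$M=\sum_{t=1}^TM_t,\qquad \bar M=\int M\,\mathrm dP_Z,\qquad \mathbf M_{t,j}=\big(M_t(x_j,y)\big)_{y\in[K]}.$$
All these objects are functions of $V$ alone. For each fixed $z$, the summands are martingale differences for the filtration generated by the draws. Their orthogonality and (2) give
$$\mathbb E\bar M=0,\qquad \mathbb E[\mathbf M_{t,j}\mid V_{<t,1}]=0,\qquad \mathbb E\|\mathbf M_{t,j}\|_2^2\le R^2k_t.\tag{9}$$

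Define the bounded function
$$U(\Theta,V)=a\sum_{i=1}^n\big(M(Z_i)-\bar M\big)+a\sum_{t=1}^T\sum_{j=1}^m\Big(M_t(x_j,\hat Y_{t,j})-\langle\mathbf M_{t,j},q_{t-1}(x_j)\rangle\Big).$$
The chain rule, (8) and the definition of $H_t$ give
$$\mathcal I\le k_0I_0+\mathbb EU+a\sum_{t=1}^T\sum_{j=1}^m\mathbb E\langle\mathbf M_{t,j},q_{t-1}(x_j)\rangle.\tag{10}$$

**Step 3: the contribution of the previous round.** Let
$$\hat q_{t-1}(x)=\phi\Big(\frac1{k_{t-1}}\sum_{r=1}^{k_{t-1}}h_{W_{t-1,r}}(x)\Big).$$
Given $\Theta$, the vectors in this average are i.i.d. and have norm at most one. Since $\phi$ is $\tau$-Lipschitz,
$$\mathbb E\|q_{t-1}(x)-\hat q_{t-1}(x)\|_2^2\le\tau^2/k_{t-1}.$$
Moreover, $\hat q_{t-1}$ is a function of $V_{<t,1}$. By (9) and the Cauchy–Schwarz inequality,
$$\mathbb E\langle\mathbf M_{t,j},q_{t-1}(x_j)\rangle=\mathbb E\langle\mathbf M_{t,j},q_{t-1}(x_j)-\hat q_{t-1}(x_j)\rangle\le R\tau\sqrt{\frac{k_t}{k_{t-1}}}.$$
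Thus the last term of (10) is at most $RT\tau\kappa/\sqrt k$.

**Step 4: the contribution of sampling noise.** Let $\Theta'$ be a copy of $\Theta$ that is independent of $V$. Apply the Donsker–Varadhan inequality to $P_{\Theta|V=v}$ and $P_\Theta$ for each $v$, and then average over $v$. This gives
$$2\,\mathbb EU\le\mathcal I+\mathbb E_V\log\mathbb E_{\Theta'}e^{2U(\Theta',V)}.\tag{11}$$

Fix $V$, and integrate out the pseudo-labels of $\Theta'$ in the order $t=T,\dots,1$. Given the labeled data and the earlier rounds, the round-$t$ terms of $2U$ are independent and centered. The $j$th term ranges over an interval of length at most $2\sqrt2\,a\|\mathbf M_{t,j}\|_2$.

By Hoeffding's lemma, its conditional exponential moment is at most $\exp(a^2\|\mathbf M_{t,j}\|_2^2)$, a quantity that depends only on $V$. Integrating out the i.i.d. labeled samples last, we obtain
$$\log\mathbb E_{\Theta'}e^{2U(\Theta',V)}\le a^2\sum_{t,j}\|\mathbf M_{t,j}\|_2^2+n\log\int e^{2a(M(z)-\bar M)}P_Z(\mathrm dz).$$

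By (9), the first term has expectation at most $a^2mR^2k_+$.

For the second term, fix $z$. Since $l(w,z)-L_{\rm P}(w)\in[-1,1]$, the variable $M(z)-\bar M$ is a sum of $k_+$ martingale differences, each with conditional range of length at most two. Hoeffding's lemma gives
$$\mathbb E_Ve^{2a(M(z)-\bar M)}\le e^{2a^2k_+}.$$
By Jensen's inequality and Fubini's theorem, the second term has expectation at most $2a^2nk_+$. Substituting into (11),
$$\mathbb EU\le\tfrac12\mathcal I+\tfrac12a^2(2n+R^2m)k_+.$$

**Step 5: choosing $k$.** Insert Steps 3 and 4 into (10), and subtract $\mathcal I/2$ from both sides. Using $R\ge1$ and $k_+\le Tk^T$, we get
$$\mathcal I\le2k^TI_0+a^2(2n+R^2m)k_++\frac{2RT\tau\kappa}{\sqrt k}\le2R^2T\Big(k^TJ+\frac{\tau\kappa}{\sqrt k}\Big).$$

If $\tau\kappa<J$, take $k=1$ to get $\mathcal I\le4R^2TJ$.

Otherwise, let $k_*=(\tau\kappa/J)^{2/(2T+1)}\ge1$ and take $k=\lfloor k_*\rfloor\ge k_*/2$. Then
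$$\mathcal I\le2(1+\sqrt2)R^2T\,(\tau\kappa)^{\frac{2T}{2T+1}}J^{\frac1{2T+1}}.$$
Since $2(1+\sqrt2)<5$, the theorem follows. ∎

## Appendix C: Proof of Proposition 1

We repeatedly use $\tanh u\ge\frac12\min\{u,1\}$ for $u\ge0$.

### C.1 Reduction to One Coordinate

Let
$$\sigma=\sum_{i=1}^nY_i\mathbf 1\{X_i=1\},\qquad N=\sum_{j=1}^m\mathbf 1\{X'_j=1\}.$$
These two variables are independent. Every $\rho_t$ is a product measure. Its first coordinate has mean $\tanh u_t$, where
$$u_0=\frac{\varepsilon\sigma}2,\qquad u_t=\frac a2(\sigma+\Sigma_t).$$
Given the past, $\Sigma_t$ is a sum of $N$ independent signs with mean $\tanh(\tau u_{t-1})$. By symmetry among the coordinates,
$$\overline{\rm gen}_T=\frac B{2n}\,\mathbb E[\sigma\tanh u_T].\tag{12}$$

For fixed $N$, define $(\mathsf Pf)(u)=\mathbb Ef(a\Sigma/2)$, where $\Sigma$ is a sum of $N$ independent signs with mean $\tanh(\tau u)$. This operator has two properties.

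- **(P1)** It maps odd nondecreasing functions to odd nondecreasing functions. This follows from symmetry and monotone coupling.
- **(P2)** If $f$ and $g$ are odd and $f\ge g$ on $[0,aN/2]$, then $\mathsf Pf\ge\mathsf Pg$ on $[0,\infty)$. Indeed, $\Pr(\Sigma=s)\ge\Pr(\Sigma=-s)$ for $s,u\ge0$.

Put $f_t=\mathsf P^t\tanh$. If $\sigma\ge0$, then $u_t\ge a\Sigma_t/2$. By (P1),
$$\mathbb E[f_j(u_t)\mid\sigma,N,u_{t-1}]\ge f_{j+1}(u_{t-1}).$$
Iterating, and using sign symmetry when $\sigma<0$, we obtain
$$\mathbb E[\sigma\tanh u_T\mid\sigma,N]\ge|\sigma|\,f_T(\varepsilon|\sigma|/2)\ge0.\tag{13}$$
We may therefore bound (12) from below by restricting it to any event determined by $(\sigma,N)$.

### C.2 Proof of (a)

With probability $\frac nB(1-1/B)^{B-1}\ge n/(eB)$, exactly one labeled feature and no unlabeled feature equals $1$. Hence $\Pr(|\sigma|=1,N=0)\ge n/(eB)$. On this event, $\sigma\tanh u_T=\tanh(a/2)\ge a/4$. By (12), $\overline{\rm gen}_T\ge a/(8e)\ge a/22$.

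### C.3 Proof of (b)

Here $N=m$, so $aN/2=\kappa/2\le256$. Also $|u_0|\le\alpha/2\le\kappa\le256$. On $[0,256]$ we have $\tanh u\ge u/512$.

If $f_t(u)\ge bu$ on this interval for some $b\ge0$, then (P2) gives
$$f_{t+1}(u)\ge\frac{b\kappa}2\tanh(\tau u)\ge\frac{b\kappa}{1024}\,u$$
on the same interval. By induction, $f_T(u)\ge2^{-9}(\kappa/1024)^Tu$ there. Now apply (12), (13) and $\mathbb E\sigma^2=n$.

### C.4 Proof of (c)

Let $f$ be odd and nondecreasing, $N\ge1$, and $0<r\le\tanh(\tau u)$. Put $v=aNr/4$, and apply (P2) with $g(s)=f(v)\operatorname{sgn}(s)\mathbf 1\{|s|\ge v\}$. Together with Hoeffding's inequality, this gives
$$(\mathsf Pf)(u)\ge f(v)\big(1-2\Pr(\Sigma<Nr/2)\big)\ge f(aNr/4)\big(1-2e^{-Nr^2/8}\big).\tag{14}$$

Consider the event
$$\mathcal A=\Big\{|\sigma|\ge\tfrac12\sqrt{n/B},\ \ N\ge\frac m{2B}\Big\}.$$
Since $B\le n$, we have $\mathbb E\sigma^2=n/B$ and $\mathbb E\sigma^4\le n/B+3(n/B)^2\le4(n/B)^2$. By the Paley–Zygmund inequality, the first condition has probability at least $9/64$. Since $m/B\ge256/a\ge256$, Chebyshev's inequality shows that the second has probability at least $1/2$. Thus $\Pr(\mathcal A)\ge1/16$.

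Fix $(\sigma,N)$ in $\mathcal A$. Put $\Lambda=\kappa/(16B)\ge16$, and define
$$v_0=\frac{\alpha}{4\sqrt{nB}},\qquad r_t=\tfrac12\min\{\tau v_t,1\},\qquad v_{t+1}=2\Lambda r_t.$$
Then $\varepsilon|\sigma|/2\ge v_0$, $\tanh(\tau v_t)\ge r_t$ and $aNr_t/4\ge v_{t+1}$. By induction,
$$v_t\ge\min\{(\tau\Lambda)^tv_0,1\}.$$

The assumption $B\le\kappa/256$ gives
$$\frac{mv_0^2}{64B}\ge\frac{64(n+m)^2}{nm}\ge256,\qquad \frac m{64B}\ge\frac4a.$$
Consequently,
$$\frac{Nr_t^2}8\ge\frac m{64B}\min\{\Lambda^{2t}v_0^2,1\}\ge\min\{256^{t+1},4/a\}.$$
Since $T\le e^{1/a}$ and $a\le1$,
$$\sum_{t<T}2e^{-Nr_t^2/8}\le2\sum_{t\ge0}e^{-256^{t+1}}+2e^{-3}\le\frac12.$$

Apply (14) successively with $f=f_{T-t-1}$, $u=v_t$ and $r=r_t$, for $t=0,\dots,T-1$. We obtain
$$f_T(v_0)\ge\tanh(v_T)\prod_{t<T}\big(1-2e^{-Nr_t^2/8}\big)\ge\tfrac14\min\{(\tau\Lambda)^Tv_0,1\}.$$
By (12) and (13),
$$\overline{\rm gen}_T\ge\frac B{2n}\cdot\frac1{16}\cdot\frac12\sqrt{\frac nB}\cdot\frac14\min\{(\tau\Lambda)^Tv_0,1\}.$$
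Since $v_0\sqrt{B/n}=\varepsilon/4$, this proves (c).

### C.5 Proof of (d)

Put $d=n\Psi_T(\tau)^2$, so that $(\tau\kappa/d)^T\varepsilon=\Psi_T(\tau)$. Choose
$$B=\max\big\{1,\lfloor\min\{d,\kappa\}/256\rfloor\big\}.$$
Then $\min\{d,\kappa\}/512\le B\le\kappa/256$. Hence (c) applies, and
$$\sqrt{B/n}\ge2^{-5}\min\{\Psi_T(\tau),\sqrt{\theta\varepsilon}\}.$$
If $B=1$, the first entry of the minimum in (c) is $(\tau\kappa/16)^T\varepsilon$. If $B>1$, then $16B\le d$, so that entry is at least $\Psi_T(\tau)$. ∎

## Appendix D: Proof of Corollary 1

Both $\varepsilon$ and $\Psi_T(\tau)$ are at most $\tau^{T/(2T+1)}\varepsilon^{(T+1)/(2T+1)}$. The upper bound therefore follows from (5) and (7).

For the lower bound, $\theta\ge1/2$ and $\kappa\ge\alpha/2\ge256$, so Proposition 1(d) applies. The last two entries of its minimum are at least $\Gamma/\sqrt2$. Since $\alpha^3\ge n$, the first satisfies
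$$(\tau\kappa/16)^T\varepsilon\ge\alpha\varepsilon/32\ge\sqrt\varepsilon/32\ge\Gamma/32.$$
This proves the corollary. ∎

## Appendix E: Proof of Proposition 2

The assumptions give $\alpha/1024\le B\le\kappa/256$.

**Majority vote.** Let $\tau\to\infty$ in Proposition 1(c). The sample space is finite and $\tanh(\tau u_0)\to\operatorname{sgn}u_0$, so the gen-error converges to that of majority voting. Hence
$$\overline{\rm gen}_1^{\rm\,maj}\ge2^{-10}\sqrt{B/n}\ge2^{-15}\sqrt\varepsilon.$$

**Predictive pseudo-labels.** Given $\sigma\ge0$ and $N$, couple $\Sigma_1$ with a sum $\Sigma^0$ of $N$ fair signs so that $\Sigma^0\le\Sigma_1$. The function $\tanh$ is odd, increasing and $1$-Lipschitz, so
$$\mathbb E[\tanh u_1\mid\sigma,N]\le\frac a2\,\mathbb E[\sigma+\Sigma_1-\Sigma^0\mid\sigma,N]\le\frac{a\sigma}2\Big(1+\frac{N\varepsilon}2\Big).$$
Using sign symmetry, (12), $\mathbb E\sigma^2=n/B$ and $\mathbb EN=m/B$, we get
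$$\overline{\rm gen}_1^{\rm\,pred}\le\frac a4+\frac{\kappa\varepsilon}{8B}\le129\,\varepsilon.$$

**Mutual information.** Let $\boldsymbol\sigma=(\sigma_b)_{b\in[B]}$, where $\sigma_b=\sum_iY_i\mathbf 1\{X_i=b\}$. Write $\mathrm H$ for Shannon entropy. Majority-vote labels depend on $S_{\rm l}$ only through $\operatorname{sgn}\boldsymbol\sigma$. Thus, for every $m$,
$$I(\hat S_{\rm u}^{\rm maj};S_{\rm l})\le\mathrm H(\operatorname{sgn}\boldsymbol\sigma).$$

For predictive labels, the average pseudo-label at $b$ converges almost surely to $\tanh(\varepsilon\sigma_b/2)$ as $m\to\infty$. The vector $\boldsymbol\sigma$ takes finitely many values, so it can be recovered with error probability tending to zero. By Fano's inequality,
$$\liminf_{m\to\infty}I(\hat S_{\rm u}^{\rm pred};S_{\rm l})\ge\mathrm H(\boldsymbol\sigma).$$

Finally, the values $(n,0,\dots,0)$ and $(n-2,0,\dots,0)$ of $\boldsymbol\sigma$ both have positive probability and have the same signs. Therefore $\mathrm H(\boldsymbol\sigma)>\mathrm H(\operatorname{sgn}\boldsymbol\sigma)$, which completes the proof. ∎
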